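\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}{\partial}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[Event-triggered control for FHN at the critical rate]{Event-triggered boundary control of the FitzHugh-Nagumo equation at the critical decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{FitzHugh-Nagumo equation, backstepping, event-triggered control, critical decay rate}

\begin{abstract}
For the FitzHugh-Nagumo system on an interval, boundary control cannot produce a decay rate above the damping coefficient $\delta$ of the recovery variable. Earlier work on event-triggered backstepping control treats the linearized system at rates $\delta-\epsilon$. We keep the same feedback law, change the triggering rule, and reach the rate $\delta$ itself with a dwell time independent of the data, provided the backstepping damping is large enough and the threshold small enough. The linear result holds for every value of the excitation parameter $a$. For the nonlinear system we obtain the same rate locally for every $a$, and globally in $L^2\times L^2$ when $|a-1|<2\pi$, which includes the usual range $0<a<1$. The nonlinear controller reads one scalar output, waits a short fixed time after each update, and pauses when a sample is large. We also prove that the rate is optimal among all controls, and that for $a\geq0$ the earlier triggering rule fails to stabilize some initial data.
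\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}
An event-triggered controller holds its value until a test on the state calls for a new one \cite{Tab07}. Holding the value creates an actuation error, and the usual stability proofs absorb this error by giving up part of the decay rate. The loss is harmless if the continuous feedback can be made as fast as one likes. It matters when the plant has a maximal rate, as the FitzHugh-Nagumo (FHN) system does.

For scalar reaction-diffusion equations, sampled and event-triggered versions of the backstepping feedback \cite{Liu03,KS08} were analyzed in \cite{KK18,EKK21} through input-to-state stability and small-gain arguments. Abstract linear systems are treated in \cite{WS20,BE25,BBELL26}, and globally Lipschitz ones in \cite{KM25}. The recent result \cite[Theorem 1.5]{BBELL26}, for instance, concerns bounded control operators and gives rates strictly below that of the continuous loop. In a different direction, \cite{Wak21} shows that fast periodic sampling preserves strong stability for a class of linear Riesz-spectral systems.

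For nonlinear FHN systems, local stabilization by continuous boundary feedback is proved in \cite{BK17,CDM24}. The event-triggered problem for the linearized system was introduced by Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT24}, whose paper is our starting point. We show that event-triggering need not cost any part of the rate, even for the nonlinear system.

\subsection{Setting of the problem}
Let $\rho,\gamma,\delta>0$ and $a\in\R$. We study
\begin{equation}\label{sys}
\begin{cases}
\pa_t v=\pa_x^2v-av-\rho w+F&\text{in }(0,\infty)\times(0,1),\\
\pa_t w=\gamma v-\delta w&\text{in }(0,\infty)\times(0,1),\\
v(t,0)=0,\quad v(t,1)=q(t)&\text{in }(0,\infty),\\
v(0,\cdot)=v_0,\quad w(0,\cdot)=w_0&\text{in }(0,1).
\end{cases}
\end{equation}
The \emph{linearized system} is the case $F=0$. The \emph{nonlinear system} is the case
\[
F=f(v):=(1+a)v^2-v^3,\qquad\text{so that}\qquad -av+f(v)=-v(v-1)(v-a).
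\]
We write $\norm\cdot$ and $\ip\cdot\cdot$ for the norm and inner product of the real space $H=L^2(0,1)$, and we set $V(t)=\norm{v(t)}+\norm{w(t)}$.

With $q=0$, an energy estimate shows that the linearized system decays at least at the rate $\min\{\pi^2+a,\delta\}$. If $\delta>\pi^2+a$, the matrix governing its first Fourier mode has trace greater than $-2\delta$, so a control is needed to reach the rate $\delta$. Chowdhury, Dutta and Majumdar \cite{CDM24} proved that the continuous feedback $q=Y$, where
\begin{equation}\label{output}
Y(t)=\int_0^1k(1,y)v(t,y)\,dy
\end{equation}
and $k$ is the kernel of Section~\ref{sec:back}, achieves this rate, locally in the nonlinear case. They also proved that the linearized system cannot be stabilized at a larger rate.

In \cite{HMT24} the control is $q(t)=Y(t_j)$ on $[t_j,t_{j+1})$. With $d=q-Y$ and $\kappa=\norm{k(1,\cdot)}$, the events are given by
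\begin{equation}\label{oldrule}
t_{j+1}=\inf\big\{t>t_j:\ |d(t)|>\beta\kappa\,\big(V(t)+V(t_j)\big)\big\},
\end{equation}
a rule of the type used in \cite{EKK21}. For the linearized system and $\epsilon\in(0,\delta)$, \cite[Theorem 4.7]{HMT24} states that $V(t)\leq Me^{-(\delta-\epsilon)t}V(0)$ whenever $\beta$ is below a bound that tends to zero with $\epsilon$. (We always refer to the arXiv version of October 2024.)

Our results are as follows. In the first two, the backstepping damping satisfies $\lambda>\max\{a,\delta-\pi^2\}$, the threshold $\beta$ satisfies one fixed small-gain condition, and any waiting time is sufficiently short. The dwell times and the constant $M$ do not depend on the data.

\begin{enumerate}
\item \emph{The linearized system} (Theorem~\ref{thm:lin}). For every $a\in\R$ and all data, two new rules give
\[
(1+t)\norm{v(t)}+\norm{w(t)}\leq Me^{-\delta t}V(0).
\]
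The first is a modification of \eqref{oldrule}. The second uses only the scalar $Y$ and a waiting time.

\item \emph{The nonlinear system} (Theorem~\ref{thm:nl}). If $|a-1|<2\pi$, the second rule, combined with suitable pauses, gives
\[
V(t)\leq Me^{-\delta t}V(0)\qquad\text{for all }(v_0,w_0)\in H\times H.
\]
For other values of $a$ we prove this estimate for small data only.

\item \emph{Optimality} (Proposition~\ref{prop:opt}). No choice of controls improves $e^{-\delta t}$ to $o(e^{-\delta t})$ uniformly in the data. For the linearized system the factor $1+t$ is optimal as well.

\item \emph{The rule has to be changed} (Proposition~\ref{prop:old}). For $a\geq0$ and every $\beta>0$, there are data for which \eqref{oldrule} never triggers and the linearized state tends to a nonzero equilibrium. Thus \cite[Theorem 4.7]{HMT24} does not hold as stated.
\end{enumerate}

The overall scheme, namely backstepping, Fourier analysis of the target system and a small-gain argument, comes from \cite{KK18,EKK21,HMT24}. The new ingredient is the norm in which the loop is closed. The slow eigenvalues behave like $-\delta-\rho\gamma/(n\pi)^2$, so there is no spectral gap to spend. However, the slow modes live almost entirely in the high frequencies of $w$. If $w$ is measured with two fewer derivatives, then, after multiplication by $e^{\delta t}$, the free response decays like $t^{-1}$ and the response to a boundary impulse like $t^{-5/4}$, which is integrable. This weak norm is still strong enough to bound the holding error over short times.

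\subsection{Outline of the paper}
Section~\ref{sec:back} sets up the backstepping transformation and the weak norm. Section~\ref{sec:wp} deals with existence and with a priori bounds for the nonlinear system. The triggering rules, the dwell time and the two main theorems are in Section~\ref{sec:stab}. Section~\ref{sec:sharp} contains the counterexample and the optimality result.

\section{Backstepping under a piecewise constant control}\label{sec:back}

Throughout the paper we fix
\begin{equation}\label{lambda}
\lambda>\max\{a,\ \delta-\pi^2\}.
\end{equation}
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a,\rho,\gamma,\delta,\lambda$. Let
\[
\phi_n(x)=\sqrt2\sin(n\pi x),\qquad \mu_n=n^2\pi^2,\qquad \mc D=H^2(0,1)\cap H^1_0(0,1),
\]
so that $|\phi_n'(1)|^2=2\mu_n$. For $g\in H$ we write $g_n=\ip g{\phi_n}$ and define
\begin{equation}\label{weaknorm}
\norm g_*=\Big(\sum_{n\geq1}\mu_n^{-2}g_n^2\Big)^{1/2}=\sup\big\{\ip g\psi:\ \psi\in\mc D,\ \norm{\psi''}\leq1\big\}.
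\end{equation}
In our small-gain argument, $V$ is replaced by
\[
N(t)=\norm{v(t)}+\norm{w(t)}_*.
\]

We use the following facts from \cite{Liu03} and \cite[Chapter 4]{KS08}. On the triangle $0\leq y\leq x\leq1$ there is a $C^2$ function $k$ with
\begin{equation}\label{kernel}
\pa_x^2k-\pa_y^2k=(\lambda-a)k,\qquad k(x,0)=0,\qquad k(x,x)=-\tfrac12(\lambda-a)x.
\end{equation}
The operator $(\Pi g)(x)=g(x)-\int_0^xk(x,y)g(y)\,dy$ is an isomorphism of $H$. Its inverse is $(\Pi^{-1}g)(x)=g(x)+\int_0^xl(x,y)g(y)\,dy$, where $l$ is $C^2$ on the triangle and $l(x,0)=0$. Since $k(1,1)\neq0$, we have $\kappa>0$. Note also that $|Y|\leq\kappa\norm v\leq\kappa N$.

\begin{lem}\label{lem:Pi}
There is $L>0$ such that $\norm{\Pi^{-1}g}\leq L\norm g$ and $\norm{\Pi^{-1}g}_*\leq L\norm g_*$ for all $g\in H$. Moreover, if $\phi\in\mc D$, then $\psi=\Pi^*\phi$ belongs to $\mc D$ and
\begin{equation}\label{adjoint}
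\psi'(1)=\phi'(1),\qquad \psi''=\Pi^*\big(\phi''-(\lambda-a)\phi\big)+\phi'(1)\,k(1,\cdot).
\end{equation}
\end{lem}

\begin{proof}
We have $\psi(y)=\phi(y)-\int_y^1k(x,y)\phi(x)\,dx$. This vanishes at $y=1$, and also at $y=0$ because $k(x,0)=0$. As $k$ is $C^2$, the operator $\Pi^*$ is bounded on $\mc D$. The same argument applies to $(\Pi^{-1})^*$, and the bound in $\norm\cdot_*$ follows from \eqref{weaknorm} by duality.

Differentiation gives $\psi'(y)=\phi'(y)+k(y,y)\phi(y)-\int_y^1\pa_yk\,\phi\,dx$. Hence $\psi'(1)=\phi'(1)$ and
\[
\psi''=\phi''+\Big(\frac{d}{dy}[k(y,y)]+(\pa_yk)(y,y)\Big)\phi+k(y,y)\phi'-\int_y^1\pa_y^2k\,\phi\,dx.
\]
Substitute $\pa_y^2k=\pa_x^2k-(\lambda-a)k$ and
\[
\int_y^1\pa_x^2k\,\phi\,dx=-k(1,y)\phi'(1)-(\pa_xk)(y,y)\phi(y)+k(y,y)\phi'(y)+\int_y^1k\,\phi''\,dx.
\]
The terms in $\phi'(y)$ cancel, and the coefficient of $\phi(y)$ becomes $2\frac d{dy}[k(y,y)]=-(\lambda-a)$. This is \eqref{adjoint}.
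\end{proof}

A solution of \eqref{sys}, in the sense of Section~\ref{sec:wp}, satisfies
\begin{equation}\label{weak}
\frac d{dt}\ip v\psi=\ip v{\psi''}-\psi'(1)q+\ip{F-av-\rho w}\psi\qquad\text{for all }\psi\in\mc D.
\end{equation}
Put $u=\Pi v$, $z=\Pi w$ and $d=q-Y$. Taking $\psi=\Pi^*\phi_n$ in \eqref{weak} and using \eqref{adjoint}, we find that $U_n=e^{\delta t}(u_n,z_n)^\top$ solves the target system
\begin{equation}\label{target}
\dot U_n=B_nU_n+e^{\delta t}\big((\Pi F)_n-\phi_n'(1)d\big)\binom10,\qquad
B_n=\begin{pmatrix}-b_n&-\rho\\ \gamma&0\end{pmatrix}.
\end{equation}
Here $b_n=\mu_n+\lambda-\delta$, which is positive by \eqref{lambda}.

\section{Well-posedness and a priori estimates}\label{sec:wp}

A \emph{step control} is a piecewise constant function with finitely many jumps in each bounded interval. Let
\[
\mc X_T=C([0,T];H)\cap L^2(0,T;H^1(0,1)).
\]
A \emph{solution} on $[0,T]$ is a pair $(v,w)\in\mc X_T\times C([0,T];H)$ that takes the initial data, satisfies the equations in distributions with $F\in L^2(0,T;H)$, and satisfies the boundary conditions for almost every $t$. Agmon's inequality $\norm g_\infty^2\leq C\norm g\norm g_{H^1}$ shows that $f(v)\in L^2(0,T;H)$ for every $v\in\mc X_T$. This justifies the energy computations below.

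\begin{theorem}\label{thm:wp}
Let $(v_0,w_0)\in H\times H$ and let $q$ be a step control. The linearized system has a unique solution on $[0,\infty)$. If $|q|\leq1$, so does the nonlinear system.
\end{theorem}

\begin{proof}
It is enough to treat a constant $q$. We eliminate $w$ by
\begin{equation}\label{wformula}
w(t)=e^{-\delta t}w_0+\gamma\int_0^te^{-\delta(t-s)}v(s)\,ds.
\end{equation}
Let $T\leq1$. After subtraction of $qx$, the standard energy estimate shows that the heat equation with datum $v_0$, boundary values $0$ and $q$, and source $G$ has a unique solution in $\mc X_T$, of norm at most $C(\norm{v_0}+|q|+\norm G_{L^1(0,T;H)})$. By Agmon's inequality,
\begin{align*}
\norm{f(v)-f(\tilde v)}_{L^1(0,T;H)}&\leq C\int_0^T\big(1+\norm v_\infty^2+\norm{\tilde v}_\infty^2\big)\norm{v-\tilde v}\,dt\\
&\leq CT^{1/2}\big(1+\norm v_{\mc X_T}^2+\norm{\tilde v}_{\mc X_T}^2\big)\norm{v-\tilde v}_{\mc X_T}.
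\end{align*}
The map $v\mapsto-av-\rho w$ has Lipschitz constant at most $CT$ between the same spaces. The contraction principle gives a unique local solution. Its existence time is bounded below in terms of $V(0)+|q|$, and independently of the data if $F=0$. In the nonlinear case, blow-up is excluded by \eqref{apA} below, which holds on any interval of existence.
\end{proof}

\begin{lem}\label{lem:apriori}
There is $C_0\geq1$ with the following property. If $(v,w)$ solves the nonlinear system on $[s,t]$ with a step control satisfying $|q|\leq Q\leq1$ on $(s,t)$, then
\begin{align}
V(t)&\leq C_0e^{C_0(t-s)}\big(V(s)+Q\big),\label{apA}\\
V(t)&\leq C_0\big(e^{-\delta(t-s)}V(s)+1\big),\label{apB}\\
\norm{v(t)}_\infty&\leq C_0\big(V(s)+Q\big)\qquad\text{if }t=s+1.\label{apC}
\end{align}
If $|a-1|<2\pi$, there is also $\nu>0$, depending only on $a$ and $\delta$, such that
\begin{equation}\label{apD}
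V(t)\leq C_0\big(e^{-\nu(t-s)}V(s)+Q\big).
\end{equation}
\end{lem}

\begin{proof}
We take $s=0$ and put $h(\xi)=\xi(\xi-1)(\xi-a)$ and $m_0=(1-a)^2/4$. Fix $m>m_0$, choosing $m<\pi^2$ if $|a-1|<2\pi$. For real numbers $\xi,\ell$ with $|\ell|\leq1$ we claim that
\begin{equation}\label{poly}
-\xi h(\xi+\ell)\leq m\xi^2+C\ell^2,\qquad -\xi h(\xi+\ell)\leq-\delta\xi^2+C.
\end{equation}
The second inequality holds because the leading term on the left is $-\xi^4$. For the first, note that $(\xi-1)(\xi-a)\geq-m_0$, so $(\xi-1)(\xi-a)+m\geq c(1+\xi^2)$. Therefore
\[
-\xi h(\xi+\ell)\leq m\xi^2-c(\xi^2+\xi^4)+C|\ell|\big(|\xi|+|\xi|^3\big),
\]
and Young's inequality proves the claim.

Now let $\ell(t,x)$ solve the heat equation with zero initial datum and boundary values $0$ and $q$. The maximum principle gives $|\ell|\leq Q$. Set $\xi=v-\ell$ and $\mc E=\gamma\norm\xi^2+\rho\norm w^2$. Then
\[
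\tfrac12\dot{\mc E}=-\gamma\norm{\pa_x\xi}^2-\gamma\int_0^1\xi\,h(\xi+\ell)\,dx-\rho\delta\norm w^2+\rho\gamma\ip\ell w.
\]
The first inequality in \eqref{poly} and Poincar\'e's inequality give
\[
\tfrac12\dot{\mc E}\leq\gamma(m-\pi^2)\norm\xi^2-\tfrac12\rho\delta\norm w^2+CQ^2.
\]
This proves \eqref{apA}, and also \eqref{apD} with $\nu=\min\{\pi^2-m,\delta/2\}$. The second inequality in \eqref{poly} gives $\frac12\dot{\mc E}\leq-\delta\mc E+C+C\sqrt{\mc E}$. Thus $R=\sqrt{1+\mc E}$ satisfies $\dot R\leq-\delta R+C$, which proves \eqref{apB}.

For \eqref{apC}, let $S(t)$ be the Dirichlet heat semigroup and set
\[
\bar v(t)=e^{m_0t}\Big(Q+S(t)|v_0|+\rho\int_0^tS(t-r)|w(r)|\,dr\Big)\geq0.
\]
Then $\pa_t\bar v-\pa_x^2\bar v\geq m_0\bar v+\rho|w|$, and $\bar v\geq|v|$ at $t=0$ and at $x=0,1$. Where $\pm v>0$ we have $\mp h(v)\leq m_0(\pm v)$. Testing with $(\pm v-\bar v)^+$ gives
\[
\frac d{dt}\norm{(\pm v-\bar v)^+}^2\leq2m_0\norm{(\pm v-\bar v)^+}^2,
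\]
so $|v|\leq\bar v$. We conclude with $\norm{S(t)g}_\infty\leq Ct^{-1/4}\norm g$ and \eqref{apA}.
\end{proof}

\section{Stabilizability at the critical rate}\label{sec:stab}

\subsection{Event-triggered rules}

\begin{defn}\label{def:rules}
Let $\beta>0$, $\tau\in(0,1]$, $\sigma\in(0,1]$ and $T_*\geq1$. Start from $t_0=0$. Each condition below is evaluated along the solution whose control is frozen at time $t_j$, and $\inf\emptyset=\infty$.
\begin{enumerate}
\item[(R1)] (State rule.) Set $q=Y(t_j)$ on $[t_j,t_{j+1})$, where
\[
t_{j+1}=\inf\Big\{t>t_j:\ |Y(t_j)-Y(t)|>\beta\kappa\Big(N(t)+e^{-(\delta+1)(t-t_j)}N(t_j)\Big)\Big\}.
\]
\item[(R2)] (Output rule.) Set $q=Y(t_j)$ on $[t_j,t_{j+1})$, where
\[
t_{j+1}=\inf\big\{t\geq t_j+\tau:\ |Y(t_j)-Y(t)|>\beta|Y(t)|\big\}.
\]
\item[(R3)] (Output rule with pauses.) If $|Y(t_j)|\leq\sigma$, proceed as in (R2). Otherwise set $t_{j+1}=t_j+T_*$ and $q=0$ on $[t_j,t_{j+1})$. We call such an interval a \emph{pause}.
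\end{enumerate}
We apply (R1) and (R2) to the linearized system and (R3) to the nonlinear one.
\end{defn}

Rule (R1) differs from \eqref{oldrule} in two ways: $w$ is measured in the weak norm, and the old sample is discounted. The devices in (R2) and (R3) are known in finite dimensions. See \cite{Tab07} for relative thresholds, \cite{SF16} for waiting times, and \cite{Pri01} for switching between a local and a global controller. Under (R3) we always have $|q|\leq\sigma$.

\subsection{Exclusion of Zeno behavior}
A short-time bound for the holding error in terms of $V(t_j)$ follows from compactness of the feedback \cite[Lemma 3.5]{WS20}. We need such a bound in terms of the weaker quantity $N(t_j)$.

\begin{lem}\label{lem:hold}
There is $C_1>0$ with the following property. Let $0\leq t-t_j\leq1$, and let $(v,w)$ solve \eqref{sys} on $[t_j,t]$ with $q=Y(t_j)$ and $\norm F\leq\norm v$ almost everywhere. Then
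\[
|Y(t_j)-Y(t)|\leq C_1\kappa\,(t-t_j)^{1/4}N(t_j).
\]
\end{lem}

\begin{proof}
Take $t_j=0$. By \eqref{weak} and \eqref{wformula},
\[
\dot v_n(s)=-\mu_nv_n(s)-\phi_n'(1)q-\rho e^{-\delta s}w_n(0)+G_n(s),
\]
where $G(s)=F(s)-av(s)-\rho\gamma\int_0^se^{-\delta(s-r)}v(r)\,dr$ satisfies $\norm{G(s)}\leq C\max_{[0,s]}\norm v$. For $s\leq t$ we obtain
\begin{equation}\label{increment}
v_n(s)-v_n(0)=(1-e^{-\mu_ns})\,\theta_n(s)+\int_0^se^{-\mu_n(s-r)}G_n(r)\,dr,
\end{equation}
with
\[
|\theta_n(s)|\leq|v_n(0)|+(2/\mu_n)^{1/2}|q|+\rho\,\mu_n^{-1}|w_n(0)|.
\]
Since $|q|\leq\kappa\norm{v(0)}$, the $\ell^2$ norm of $(\theta_n(s))_n$ is at most $CN(0)$. So $\norm{v(s)}\leq CN(0)+\int_0^s\norm G\,dr$, and Gronwall's lemma yields $\norm v+\norm G\leq CN(0)$ on $[0,t]$.

One integration by parts gives $|\ip{k(1,\cdot)}{\phi_n}|\leq C/n$. Pairing \eqref{increment} with $k(1,\cdot)$, we get
\[
|Y(t)-Y(0)|\leq C\Big(\sum_nn^{-2}\min\{1,\mu_nt\}^2\Big)^{1/2}N(0)+Ct\,N(0).
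\]
Splitting the sum at $n=t^{-1/2}$ shows that it is at most $Ct^{1/2}$.
\end{proof}

Define
\[
\tau_\beta=\min\Big\{\frac1{\delta+1},\ \Big(\frac{\beta}{eC_1}\Big)^4\Big\}.
\]
Under the hypotheses of Lemma~\ref{lem:hold}, we then have
\begin{equation}\label{shorttime}
|Y(t_j)-Y(t)|\leq\beta\kappa\,e^{-(\delta+1)(t-t_j)}N(t_j)\qquad\text{if }0\leq t-t_j\leq\tau_\beta.
\end{equation}

\begin{theorem}\label{thm:dwell}
For every initial datum in $H\times H$, we have $t_{j+1}-t_j\geq\tau_\beta$ under {\rm(R1)}, and $t_{j+1}-t_j\geq\tau$ under {\rm(R2)} and {\rm(R3)}. Each of the three closed loops has a unique solution on $[0,\infty)$.
\end{theorem}

\begin{proof}
By \eqref{shorttime}, the condition in (R1) cannot be met before $t_j+\tau_\beta$. For the other rules the bound holds by definition, since $T_*\geq1\geq\tau$. The solution is then built from one event to the next by Theorem~\ref{thm:wp}.
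\end{proof}

\subsection{Stability analysis of the linearized system}
Write $e^{tB_n}=(E_n^{ij}(t))_{i,j=1,2}$.

\begin{lem}\label{lem:modes}
There are $c,C>0$ such that, with $\alpha_n(t)=e^{-c\mu_nt}$ and $\zeta_n(t)=e^{-ct/\mu_n}$,
\[
|E_n^{11}|\leq C(\alpha_n+\mu_n^{-2}\zeta_n),\qquad|E_n^{12}|+|E_n^{21}|\leq C\mu_n^{-1}\zeta_n,\qquad|E_n^{22}|\leq C\zeta_n
\]
for all $n\geq1$ and $t\geq0$. Moreover, for $t>0$,
\begin{equation}\label{sums}
\begin{gathered}
\sup_n\mu_n^{-i}\zeta_n\leq C(1+t)^{-i},\qquad\sum_n\mu_n^{-i}\zeta_n^2\leq C(1+t)^{\frac12-i}\qquad(i=1,2,3),\\
\sum_n\mu_n\alpha_n^2\leq Ct^{-3/2}e^{-ct}.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
For large $n$, the eigenvalues of $B_n$ are $-\omega_n^\pm$, where $\omega_n^\pm=\frac12\big(b_n\pm\sqrt{b_n^2-4\rho\gamma}\big)$. They satisfy $\omega_n^+/\mu_n\to1$ and $\mu_n\omega_n^-\to\rho\gamma$, and
\begin{equation}\label{expB}
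e^{tB_n}=\frac{e^{-\omega_n^-t}}{\omega_n^+-\omega_n^-}\begin{pmatrix}-\omega_n^-&-\rho\\ \gamma&\omega_n^+\end{pmatrix}
+\frac{e^{-\omega_n^+t}}{\omega_n^+-\omega_n^-}\begin{pmatrix}\omega_n^+&\rho\\ -\gamma&-\omega_n^-\end{pmatrix}.
\end{equation}
Since $\alpha_n\leq\zeta_n$, the bounds on the entries follow for large $n$. Each of the finitely many remaining matrices has negative trace and positive determinant, so its exponential decays exponentially. These are covered by decreasing $c$ and increasing $C$.

The first bound in \eqref{sums} holds because $\mu_n\geq1$ and $x^ie^{-cx}$ is bounded on $[0,\infty)$. For the second, apply the first to the terms with $n\leq\sqrt{1+t}$ and use $\zeta_n\leq1$ for the others. For the third, use $\mu_n\alpha_n^2\leq Ct^{-1}e^{-ct}e^{-c\mu_nt/2}$ and compare the sum with a Gaussian integral.
\end{proof}

The effect of a boundary impulse on $e^{\delta t}(\norm u+\norm z_*)$ is measured by
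\[
\Gamma(t)=\Big(\sum_n2\mu_n|E_n^{11}(t)|^2\Big)^{1/2}+\Big(\sum_n2\mu_n^{-1}|E_n^{21}(t)|^2\Big)^{1/2}.
\]
Lemma~\ref{lem:modes} gives
\[
\Gamma(t)\leq C\big(t^{-3/4}e^{-ct/2}+(1+t)^{-5/4}\big)\leq C\,\Gamma_0(t),\qquad\Gamma_0(t):=t^{-3/4}(1+t)^{-1/2}.
\]
The function $\Gamma_0$ is decreasing and integrable on $(0,\infty)$. Splitting the next integral at $s=t/2$, we find
\begin{equation}\label{conv}
(1+t)\int_0^t\frac{\Gamma_0(t-s)}{1+s}\,ds\leq(1+t)\,\Gamma_0(t/2)\log(1+t/2)+2\norm{\Gamma_0}_{L^1}\leq C.
\end{equation}
Consequently the gain
\begin{equation}\label{theta}
\vartheta=L\,\sup_{t>0}\ (1+t)\int_0^t\frac{\Gamma(t-s)}{1+s}\,ds
\end{equation}
is finite. For a function $g$ of time, we write
\[
[g]_t=\operatorname*{ess\,sup}_{0\leq s\leq t}\ (1+s)e^{\delta s}|g(s)|,
\]
with $\norm{g(s)}$ in place of $|g(s)|$ if $g$ takes values in $H$.

\begin{prop}[Input-to-state stability at the critical rate]\label{prop:iss}
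There is $C_2>0$ such that every solution of \eqref{sys} satisfies, for $t>0$,
\begin{align}
[N]_t&\leq C_2V(0)+\vartheta[d]_t+C_2[F]_t,\label{iss1}\\
e^{\delta t}\norm{w(t)}&\leq C_2\big(V(0)+[d]_t+[F]_t\big).\label{iss2}
\end{align}
If $[d]_t+[F]_t$ stays bounded as $t\to\infty$, then $e^{\delta t}V(t)\to0$.
\end{prop}

\begin{proof}
We apply Duhamel's formula to \eqref{target} and use Minkowski's inequality in $\ell^2$. By Lemma~\ref{lem:modes},
\[
\sup_n\big(|E_n^{11}|+\mu_n^{-1}|E_n^{21}|\big)\leq\frac C{(1+t)^2},\qquad
\sup_n\big(|E_n^{12}|+\mu_n^{-1}|E_n^{22}|\big)\leq\frac C{1+t}.
\]
It follows that
\[
e^{\delta t}\big(\norm{u(t)}+\norm{z(t)}_*\big)\leq\frac{CV(0)}{1+t}+\int_0^t\Gamma(t-s)e^{\delta s}|d(s)|\,ds+C\int_0^t\frac{e^{\delta s}\norm{F(s)}}{(1+t-s)^2}\,ds.
\]
We have $N\leq L(\norm u+\norm z_*)$ by Lemma~\ref{lem:Pi}, and $(1+t)^{-2}\leq\Gamma_0(t)$. So \eqref{iss1} follows from \eqref{conv} and \eqref{theta}.

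For the $L^2$ norm of $z$, Lemma~\ref{lem:modes} shows that both $(\sum_n2\mu_n|E_n^{21}|^2)^{1/2}$ and $\sup_n|E_n^{21}|$ are at most $C(1+t)^{-1/4}$. Hence
\[
e^{\delta t}\norm{z(t)}\leq C\Big(\sum_n\zeta_n(t)^2|U_n(0)|^2\Big)^{1/2}+C\big([d]_t+[F]_t\big)\int_0^t\frac{ds}{(1+t-s)^{1/4}(1+s)}.
\]
The first term is at most $CV(0)$ and tends to zero by dominated convergence. Splitting at $t/2$ bounds the integral by $C(1+t)^{-1/4}\log(2+t)$. This proves \eqref{iss2} and, together with \eqref{iss1}, the last assertion.
\end{proof}

\begin{rem}
The factor $1+s$ in the weight cannot simply be dropped from \eqref{iss2}. In \eqref{target}, take zero data, $F=0$ and $d(t)=e^{-\delta t}$. Then $U_n(t)\to(0,-\phi_n'(1)/\rho)^\top$ for every $n$, so $e^{\delta t}\norm{z(t)}\to\infty$ by Fatou's lemma. Thus no improvement of the constant in \cite[Proposition 4.5]{HMT24} would allow $\epsilon=0$ there.
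\end{rem}

For the rest of this section we assume the small-gain condition
\begin{equation}\label{smallgain}
\Phi:=2\beta\kappa\vartheta<1,
\end{equation}
and we set $\eta=\min\{1,(1-\Phi)/(2C_2)\}$.

\begin{prop}\label{prop:sg}
There is $M_0\geq1$ with the following property. Let $(v,w)$ solve \eqref{sys} on $[s_0,s_1)$, where $s_1\leq\infty$. Suppose that for almost every $t$ in this interval,
\begin{equation}\label{admissible}
\norm{F(t)}\leq\eta\norm{v(t)},\qquad|d(t)|\leq2\beta\kappa\max_{s_0\leq s\leq t}e^{-(\delta+1)(t-s)}N(s).
\end{equation}
Then
\begin{equation}\label{sgest}
(1+t-s_0)\norm{v(t)}+\norm{w(t)}\leq M_0e^{-\delta(t-s_0)}V(s_0),\qquad t\in[s_0,s_1).
\end{equation}
If $s_1=\infty$, then also $e^{\delta t}V(t)\to0$.
\end{prop}

\begin{proof}
Take $s_0=0$. For $0\leq s\leq t$ we have $1+t\leq(1+s)e^{t-s}$, and so
\[
(1+t)e^{\delta t}e^{-(\delta+1)(t-s)}\leq(1+s)e^{\delta s}.
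\]
Thus \eqref{admissible} gives $[d]_t\leq2\beta\kappa[N]_t$ and $[F]_t\leq\eta[N]_t$. The number $[N]_t$ is finite by continuity, and \eqref{iss1} becomes
\[
[N]_t\leq C_2V(0)+\tfrac12(1+\Phi)[N]_t.
\]
Hence $[N]_t\leq2C_2V(0)/(1-\Phi)$. This bounds $[d]_t$ and $[F]_t$ by multiples of $V(0)$, and Proposition~\ref{prop:iss} gives the remaining claims.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:lin}
Let $a\in\R$ and $\rho,\gamma,\delta>0$. Let $\lambda$ satisfy \eqref{lambda}, and let $\beta>0$ satisfy \eqref{smallgain}. Consider the linearized system under {\rm(R1)}, or under {\rm(R2)} with $0<\tau\leq\tau_\beta$. For every $(v_0,w_0)\in H\times H$, the closed loop has a unique global solution, its events are separated by at least $\tau_\beta$ or $\tau$ respectively, and
\begin{equation}\label{mainlin}
(1+t)\norm{v(t)}+\norm{w(t)}\leq M_0e^{-\delta t}\big(\norm{v_0}+\norm{w_0}\big),\qquad t\geq0.
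\end{equation}
The constant $M_0$ is independent of the data. Moreover, $e^{\delta t}V(t)\to0$ for each solution.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dwell} and Proposition~\ref{prop:sg}, it suffices to check the bound on $d$ in \eqref{admissible} with $s_0=0$. Under (R1) it holds by the definition of $t_{j+1}$. Under (R2) it follows from \eqref{shorttime} on $[t_j,t_j+\tau)$, and from $|d|\leq\beta|Y|\leq\beta\kappa N$ on $[t_j+\tau,t_{j+1})$.
\end{proof}

\begin{rem}
By \eqref{shorttime}, estimate \eqref{mainlin} also holds for $q=Y(t_j)$ along any sampling sequence with $t_0=0$, $t_j\to\infty$ and $0<t_{j+1}-t_j\leq\tau_\beta$.
\end{rem}

\subsection{Stability analysis of the nonlinear system}
The global result combines three regimes. Large states decay at the rate $\delta$ because of the cubic term. States of intermediate size become small within a bounded time. Small states decay at the rate $\delta$ by Proposition~\ref{prop:sg}. We write $\log^+x=\log\max\{1,x\}$.

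\begin{theorem}\label{thm:nl}
Let $\rho,\gamma,\delta>0$. Assume \eqref{lambda} and \eqref{smallgain}, and let $0<\tau\leq\tau_\beta$. Consider the nonlinear system under {\rm(R3)}. For every initial datum it has a unique global solution, with $|q|\leq\sigma$ and $t_{j+1}-t_j\geq\tau$. Put $\varepsilon_0=\eta/(1+|1+a|)$.
\begin{enumerate}
\item[(i)] Suppose that $|a-1|<2\pi$, and choose $\sigma>0$ and $T_*\geq1$ such that
\begin{equation}\label{design}
3C_0^2\sigma\leq\varepsilon_0,\qquad2\kappa M_0C_0^2e^{-\nu T_*}\leq1.
\end{equation}
Then there is $M>0$ such that, for every $(v_0,w_0)\in H\times H$, only finitely many pauses occur and, for all $t\geq0$,
\begin{equation}\label{mainnl}
V(t)\leq Me^{-\delta t}V(0),\qquad\norm{v(t)}\leq M\,\frac{1+\log^+V(0)}{1+t}\,e^{-\delta t}V(0).
\end{equation}
\item[(ii)] For any $a\in\R$, $\sigma\in(0,1]$ and $T_*\geq1$, there are $r,M>0$ such that, if $V(0)\leq r$, no pause occurs and \eqref{mainlin} holds with $M$ in place of $M_0$.
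\end{enumerate}
\end{theorem}

\begin{proof}
Existence, uniqueness and the dwell time come from Theorem~\ref{thm:dwell}. In this proof, constants may also depend on $\beta,\tau,\sigma,T_*$, but never on the data.

\smallskip\noindent\emph{Step 1: a rough bound.}
On $[t_j,t_{j+1})$ we have $|q|\leq\min\{1,\kappa V(t_j)\}$. By \eqref{apA},
\[
V(t)\leq C_0(1+\kappa)e^{C_0(t-t_j)}V(t_j)
\]
on the closure of this interval. At most $1+t/\tau$ such intervals meet $[0,t]$. Hence there is $C_3\geq1$ such that
\begin{equation}\label{rough}
V(t)\leq C_3e^{C_3t}V(0),\qquad t\geq0.
\end{equation}

\smallskip\noindent\emph{Step 2: when Proposition~\ref{prop:sg} applies.}
Call $s_0$ a \emph{starting time} if it is an event time, or if $s_0\in[t_j+\tau,t_{j+1})$ and $[t_j,t_{j+1})$ is not a pause. Every interval $[s,s+T_*]$ contains a starting time. If $s$ does not lie in a pause, so does $[s,s+1]$. We claim the following.
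\begin{quote}
$(\star)$ Let $s_0$ be a starting time. If no pause begins in $[s_0,s_1)$ and $\norm v_\infty\leq\varepsilon_0$ on that interval, then \eqref{sgest} holds there, and also at $t=s_1$ if $s_1<\infty$.
\end{quote}
Indeed, $\varepsilon_0\leq1$, so $\norm v_\infty\leq\varepsilon_0$ implies $\norm{f(v)}\leq\eta\norm v$. Let $t\in[s_0,s_1)\cap[t_j,t_{j+1})$. The interval $[t_j,t_{j+1})$ is not a pause. If $t\geq t_j+\tau$, then $|d(t)|\leq\beta\kappa N(t)$. If $t<t_j+\tau$, then $t_j\geq s_0$ by the definition of a starting time, and \eqref{shorttime} applies. So \eqref{admissible} holds. The estimate at $s_1$ follows by continuity, and it is trivial if $s_1=s_0$.

\smallskip\noindent\emph{Step 3: entry into a small ball.}
In Steps 3 to 5 we assume the hypotheses of (i). Set
\[
T_0=\delta^{-1}\log^+V(0),\qquad T_1=T_0+\nu^{-1}\log(2C_0/\sigma)+1.
\]
By \eqref{apB}, $V(T_0)\leq2C_0$. Then \eqref{apD} with $Q=\sigma$ gives $V(t)\leq2C_0\sigma$ for $t\geq T_1-1$. With \eqref{apC} and \eqref{design} we obtain
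\begin{equation}\label{ball}
V(t)\leq2C_0\sigma,\qquad\norm{v(t)}_\infty\leq3C_0^2\sigma\leq\varepsilon_0\qquad\text{for }t\geq T_1.
\end{equation}

\smallskip\noindent\emph{Step 4: at most one further pause.}
Choose a starting time $s_0\in[T_1,T_1+T_*]$. If no pause begins in $[s_0,\infty)$, set $T_2=s_0$. Otherwise, let $s_1\geq s_0$ be the beginning of the first one. By $(\star)$ and \eqref{ball},
\[
\sigma<|Y(s_1)|\leq2\kappa M_0C_0\,\sigma\,e^{-\delta(s_1-s_0)},
\]
so $s_1-s_0\leq C$. Set $T_2=s_1+T_*$, which is an event time. Since $q=0$ on $[s_1,T_2)$, estimate \eqref{apD} with $Q=0$ and \eqref{design} give
\[
V(T_2)\leq2C_0^2e^{-\nu T_*}\sigma\leq\frac{\sigma}{\kappa M_0}.
\]
Suppose that the next pause begins at some $s_2\geq T_2$. Then $(\star)$ on $[T_2,s_2)$ gives $|Y(s_2)|\leq\kappa M_0V(T_2)\leq\sigma$, which contradicts (R3).

In both cases, $T_2$ is a starting time, $T_1\leq T_2\leq T_0+C$, and no pause begins in $[T_2,\infty)$. In particular, there are finitely many pauses.

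\smallskip\noindent\emph{Step 5: proof of \eqref{mainnl}.}
We first show that
\begin{equation}\label{transient}
V(t)\leq Ce^{-\delta t}V(0)\qquad\text{for }0\leq t\leq T_2.
\end{equation}
If $V(0)\leq1$, then $T_2\leq C$ and this follows from \eqref{rough}. If $V(0)>1$, then
\[
1=e^{-\delta T_0}V(0)\leq Ce^{-\delta t}V(0)\qquad\text{for }t\leq T_2,
\]
and \eqref{transient} follows from \eqref{apB}. For $t\geq T_2$, claim $(\star)$ and \eqref{transient} give
\[
(1+t-T_2)\norm{v(t)}+\norm{w(t)}\leq M_0e^{-\delta(t-T_2)}V(T_2)\leq Ce^{-\delta t}V(0).
\]
This proves the first estimate in \eqref{mainnl}. The second follows as well, because $1+t\leq(1+T_2)(1+(t-T_2)^+)$ and $1+T_2\leq C(1+\log^+V(0))$.

\smallskip\noindent\emph{Step 6: proof of \rm(ii).}
Put
\[
r_1=\min\Big\{\frac\sigma\kappa,\ \frac{\varepsilon_0}{C_0(1+\kappa)}\Big\},\qquad C_4=C_3e^{3C_3},\qquad r=\frac{r_1}{2M_0C_4}.
\]
Let $V(0)\leq r$ and $T=\sup\{t:V\leq r_1\text{ on }[0,t]\}$. By \eqref{rough}, $V\leq C_4V(0)$ on $[0,3]$, so $T\geq3$. On $[0,T)$ no pause begins and $|q|\leq\kappa r_1\leq1$. Hence \eqref{apC} gives $\norm v_\infty\leq\varepsilon_0$ on $[1,T)$.

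Choose a starting time $s_0\in[1,2]$. By $(\star)$, $V\leq M_0C_4V(0)\leq r_1/2$ on $[s_0,T)$, and continuity forces $T=\infty$. The estimate now follows from \eqref{rough} on $[0,s_0]$ and from $(\star)$ on $[s_0,\infty)$.
\end{proof}

\begin{rem}
In (i), the amplitude bound $\sigma$ may be arbitrarily small. This affects $M$ but not the rate. The restriction $|a-1|<2\pi$ enters only through \eqref{apD}. It makes the uncontrolled nonlinear system globally stable, although possibly at a rate far below $\delta$. We make no global claim outside this range.
\end{rem}

\section{Sharpness of the results}\label{sec:sharp}

\subsection{The rule without discounting}

\begin{prop}\label{prop:old}
Let $a\geq0$, $\lambda>a$ and $\beta>0$. There is an initial datum for which the linearized system under \eqref{oldrule} has no event after $t_0=0$ and converges in $H\times H$ to a nonzero equilibrium.
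\end{prop}

\begin{proof}
For $q=0$, the energy $\gamma\norm v^2+\rho\norm w^2$ decreases exponentially to zero. Let $(v^1,w^1)$ be the solution with $q\equiv1$ and datum $(\kappa^{-2}k(1,\cdot),0)$. By linearity it converges to the equilibrium $(v_\infty,\gamma v_\infty/\delta)$, where
\[
v_\infty(x)=\frac{\sinh(\omega x)}{\sinh\omega},\qquad\omega=\sqrt{a+\rho\gamma/\delta}.
\]
In particular, $R=\sup_t\norm{v^1(t)}$ is finite.

The solution with $q=0$ and datum $(0,\phi_n)$ has the form $(p_1(t)\phi_n,p_2(t)\phi_n)$ and tends to zero. The energy bound gives $|p_2|\leq1$. Since $\dot p_1=-(\mu_n+a)p_1-\rho p_2$ and $p_1(0)=0$, we get $|p_1|\leq\rho/\mu_n$.

Now take $(v_0,w_0)=(\varepsilon\kappa^{-2}k(1,\cdot),\phi_n)$ with $\varepsilon>0$. Then $Y(0)=\varepsilon$ and $V(0)\geq1$. With the control frozen at $\varepsilon$, we have $v=\varepsilon v^1+p_1\phi_n$. For small $\varepsilon$ and large $n$,
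\[
|d(t)|\leq\varepsilon+\kappa\big(\varepsilon R+\rho/\mu_n\big)\leq\beta\kappa\leq\beta\kappa V(0)\qquad\text{for all }t\geq0.
\]
So \eqref{oldrule} never triggers, and the state converges to $\varepsilon(v_\infty,\gamma v_\infty/\delta)\neq0$.
\end{proof}

\begin{rem}
The proof of \cite[Theorem 4.7]{HMT24} bounds $e^{(\delta-\epsilon)t}V(t_j)$ by $\sup_{s\leq t}e^{(\delta-\epsilon)s}V(s)$. This omits the factor $e^{(\delta-\epsilon)(t-t_j)}$, which is unbounded in the example above. In \cite[Theorem 4.1]{WS20}, a threshold based on the last sample is paired with an upper bound on the inter-event times. The discount in (R1) serves the same purpose.
\end{rem}

\subsection{Optimality of the decay estimates}
To cover all controls at once, we drop the boundary conditions. A \emph{trajectory} is a pair $(v,w)\in C([0,\infty);H\times H)$, with $v\in L^2_{\rm loc}([0,\infty);H^1_{\rm loc}(0,1))$, that satisfies the first two equations of \eqref{sys} in distributions. The proof below uses the standard device of localized high-frequency data. The result refines the obstruction to rates above $\delta$ in \cite{CDM24}.

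\begin{prop}\label{prop:opt}
Let $a\in\R$ and $r>0$. Let $\varpi:[0,\infty)\to[0,\infty)$ be bounded, with $\varpi(t)\to0$ as $t\to\infty$.
\begin{enumerate}
\item[(i)] For each of the linearized and nonlinear systems, there is a datum with $V(0)=r$ from which no trajectory satisfies $V(t)\leq\varpi(t)e^{-\delta t}V(0)$ for all $t\geq0$.
\item[(ii)] For the linearized system, there is a datum with $V(0)=r$ from which no trajectory satisfies $(1+t)\norm{v(t)}\leq\varpi(t)e^{-\delta t}V(0)$ for all $t\geq0$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix a nonzero $\chi\in C_c^\infty(0,1)$ and set $\Psi_n=\chi\phi_n/\norm{\chi\phi_n}$. Constants in this proof may depend on the cutoffs, on $r$ and on $\varpi$, but not on $n$. Since $\norm{\chi\phi_n}\to\norm\chi$, the sequence $\Psi_n$ tends to zero weakly in $H$, and hence strongly in $H^{-1}(0,1)$. Also $\norm{\Psi_n''+\mu_n\Psi_n}\leq Cn$. In each part, suppose that for every $n$ some trajectory starting from $(0,r\Psi_n)$ satisfies the bound in question.

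(i) Choose $T$ with $\varpi(T)<1$, and choose $\chi_1\in C_c^\infty(0,1)$ equal to $1$ on the support of $\chi$. In both systems $v(F-av)\leq Cv^2$. Testing the first equation with $\chi_1^2v$ therefore gives
\[
\frac12\frac d{dt}\norm{\chi_1v}^2+\norm{\pa_x(\chi_1v)}^2\leq CV(t)^2\leq C.
\]
So $\chi_1v$ is bounded in $L^2(0,T;H_0^1(0,1))$ uniformly in $n$. By \eqref{wformula},
\[
e^{\delta T}\ip{w(T)}{\Psi_n}=r+\gamma\int_0^Te^{\delta t}\ip{\chi_1v(t)}{\Psi_n}\,dt\longrightarrow r\qquad\text{as }n\to\infty.
\]
But the left side is at most $\varpi(T)r<r$, a contradiction.

(ii) By linearity take $r=1$. The vector $Z=e^{\delta t}(\ip v{\Psi_n},\ip w{\Psi_n})^\top$ satisfies
\[
\dot Z=\widetilde B_nZ+e^{\delta t}\ip v{\Psi_n''+\mu_n\Psi_n}\binom10,\qquad Z(0)=\binom01,
\]
where $\widetilde B_n$ is $B_n$ with $\lambda$ replaced by $a$. By assumption, the forcing term is at most $Cn/(1+t)$ in size. For large $n$, formula \eqref{expB} and the asymptotics preceding it apply to $\widetilde B_n$. In particular, the $(2,1)$ entry of $e^{t\widetilde B_n}$ is $O(n^{-2})$ uniformly in $t\geq0$. Hence
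\[
Z_2(t)=\big(e^{t\widetilde B_n}\big)_{22}+O\big(n^{-1}\log(1+t)\big).
\]
Using \eqref{expB} again, we obtain
\[
Z_2(\mu_n)-Z_2(2\mu_n)\longrightarrow e^{-\rho\gamma}-e^{-2\rho\gamma}>0.
\]
On the other hand, $\dot Z_2=\gamma Z_1$ and $|Z_1(t)|\leq\varpi(t)/(1+t)$, so
\[
|Z_2(\mu_n)-Z_2(2\mu_n)|\leq\gamma\log2\,\sup_{t\geq\mu_n}\varpi(t)\longrightarrow0.
\]
This contradiction completes the proof.
\end{proof}

\begin{thebibliography}{BBELL26}

\bibitem[BBELL26]{BBELL26}
N.~Baloul, L.~Baudouin, S.~Ervedoza, T.~Liard and P.~Lissy,
\emph{Observer-based event-triggered control of infinite-dimensional linear systems}, arXiv:2610.37069 (2026).

\bibitem[BE25]{BE25}
L.~Baudouin and S.~Ervedoza,
\emph{Event triggered control and exponential stability for infinite dimensional linear systems}, arXiv:2508.06144 (2025).

\bibitem[BK17]{BK17}
T.~Breiten and K.~Kunisch,
\emph{Boundary feedback stabilization of the monodomain equations}, Math. Control Relat. Fields 7 (2017), 369--391.

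\bibitem[CDM24]{CDM24}
S.~Chowdhury, R.~Dutta and S.~Majumdar,
\emph{Local exponential stabilization of Rogers--McCulloch and FitzHugh--Nagumo equations by the method of backstepping}, ESAIM Control Optim. Calc. Var. 30 (2024), article 41.

\bibitem[EKK21]{EKK21}
N.~Espitia, I.~Karafyllis and M.~Krstic,
\emph{Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: a small-gain approach}, Automatica 128 (2021), 109562.

\bibitem[HMT24]{HMT24}
V.~Hern\'andez-Santamar\'ia, S.~Majumdar and L.~de Teresa,
\emph{Event-triggered boundary control of the linearized FitzHugh-Nagumo equation}, arXiv:2410.22266, version of October 2024.

\bibitem[KK18]{KK18}
I.~Karafyllis and M.~Krstic,
\emph{Sampled-data boundary feedback control of 1-D parabolic PDEs}, Automatica 87 (2018), 226--237.

\bibitem[KM25]{KM25}
R.~Katz and A.~Mironchenko,
\emph{Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems}, arXiv:2503.23884 (2025).

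\bibitem[KS08]{KS08}
M.~Krstic and A.~Smyshlyaev,
\emph{Boundary Control of PDEs: A Course on Backstepping Designs}, SIAM, Philadelphia, 2008.

\bibitem[Liu03]{Liu03}
W.~Liu,
\emph{Boundary feedback stabilization of an unstable heat equation}, SIAM J. Control Optim. 42 (2003), 1033--1043.

\bibitem[Pri01]{Pri01}
C.~Prieur,
\emph{Uniting local and global controllers with robustness to vanishing noise}, Math. Control Signals Systems 14 (2001), 143--172.

\bibitem[SF16]{SF16}
A.~Selivanov and E.~Fridman,
\emph{Event-triggered $H_\infty$ control: a switching approach}, IEEE Trans. Automat. Control 61 (2016), 3221--3226.

\bibitem[Tab07]{Tab07}
P.~Tabuada,
\emph{Event-triggered real-time scheduling of stabilizing control tasks}, IEEE Trans. Automat. Control 52 (2007), 1680--1685.

\bibitem[Wak21]{Wak21}
M.~Wakaiki,
\emph{Strong stability of sampled-data Riesz-spectral systems}, SIAM J. Control Optim. 59 (2021); arXiv:2007.15846.

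\bibitem[WS20]{WS20}
M.~Wakaiki and H.~Sano,
\emph{Event-triggered control of infinite-dimensional systems}, SIAM J. Control Optim. 58 (2020), 605--635; numbering as in arXiv:1801.05521.

\end{thebibliography}
\end{document}
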